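# A Short Proof of the Consistency of Weighted Regression Models in Derivative Free Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic model is fitted by weighted least squares to increments of sample averages of a $C^1$ objective. The main theorem of the source manuscript [S] states that the error in the model gradient tends to zero. It assumes that the sample averages converge in Lipschitz norm on compact sets, that all points stay in a compact set, and that the model Hessians are bounded. It also assumes that the design is dominated by well conditioned points that approach the centre and have diverging sample sizes. We prove the theorem under the same hypotheses by evaluating the least squares loss at one competing model. A second competitor gives the Hessian theorem of [S], under its second order hypotheses. We also give a short induction for the eigenvalue bound used in [S] to choose the design points.

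## 1 Introduction and Review of Related Literature

The results below arise from the problem

$$\min_{x\in X}\ \{f(x):=\mathbb E[F(x,\zeta)]\},\tag{P}$$

where $X$ lies in an open set $E\subset\mathbb R^l$ and a simulator returns values of $F$ but no derivatives. After fixing a sample $\zeta^1,\zeta^2,\dots$, one can compute the functions $f_N(x)=\frac1N\sum_{j\le N}F(x,\zeta^j)$. In [S], the derivatives of $f$ at an iterate $x_n$ are estimated by fitting a quadratic to increments of these functions.

The main result, [S, Theorem 3.2], gives conditions under which the gradient estimate is consistent. Its companion, [S, Theorem 3.7], also treats the Hessian, under second order conditions. A proof of the main result has to allow for three things.

- The sample averages need not be differentiable, and $\nabla f$ need not be Lipschitz.
- No rate links the sample sizes to the spacing of the design points.
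- Distant points with small sample sizes may be kept in the fit, and the number of points is unrestricted.

Let us first recall what is known about related models. Conn, Scheinberg and Vicente (2008) bound the error of regression models of smooth deterministic functions. Billups, Larson and Graf (2013) extend that theory to weighted regression with inexact values. Custódio, Dennis and Vicente (2008) study simplex gradients without continuous differentiability. In the stochastic setting, Dzahini, Shashaani and Cartis (2026) exploit the fact that, with common random numbers, the error in an increment scales with its length. For the two theorems of [S] themselves, we know of no earlier proofs besides the original ones.

The original proof of the gradient theorem solves the normal equations and splits the error of the solution into three vectors. Each vector is then estimated over the near and the distant points, which gives six limits. This requires a lemma on the inverse of the full normal matrix and a lemma on weighted matrix–vector products [S, Lemmas 3.3 and 3.4]. The Hessian theorem requires another three-term decomposition and another matrix lemma [S, Lemma 3.8]. Three remainder estimates are quoted from elsewhere.

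Here we do not solve the regression or decompose its solution. The loss is strongly convex, so any model with small loss is close to the fitted model. It therefore suffices to exhibit one such model.

- For the gradient theorem, we take the *true gradient* together with the *fitted Hessian*.
- For the Hessian theorem, we take the *sample gradient* together with the *true Hessian*.

Each theorem then reduces to a bound on one scalar residual, and both bounds come from the same first order estimate. No result of [S] is used, and nothing is needed beyond elementary calculus and linear algebra.

The ingredients have the following origins. Comparison with a competitor is the classical stability argument for least squares; see, for example, Cohen, Davenport and Leviatan (2013). Absorbing a bounded model Hessian into the residual is familiar for interpolation; see Conn, Scheinberg and Vicente (2009, Theorem 5.4) and Chen, Hare and Roberts (2026, Theorem 17). From [S] we keep the device of measuring residuals against regressor lengths and summing by a trace. We also keep its observation that the sampling error in the gradient passes through the quadratic fit unchanged. Our contribution is the shorter argument.

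Section 2 sets up the model. Section 3 proves the two consistency theorems and then the two remaining theorems of [S], which concern the geometry of the design. As in the original statements, convergence of $f_N$ is a hypothesis. The trust region analysis announced in [S] is absent from the available copy and is not treated here.

## 2 A Class of Weighted Regression Models

From now on, $f$ and $f_N$ are arbitrary real functions on $E$. We write $|\cdot|$ for the Euclidean and spectral norms, and $\operatorname{Lip}_D\phi$ for the least Lipschitz constant of $\phi$ on $D$. Put

$$\|\phi\|_{0,D}=\sup_D|\phi|+\operatorname{Lip}_D\phi,\qquad \|\phi\|_{1,D}=\sup_D|\phi|+\|\nabla\phi\|_{0,D}.$$

These are the norms of $\mathcal W_0(D)$ and $\mathcal W_1(D)$ in [S].

At iteration $n$ we are given a centre $x_n\in E$, a radius $\delta_n>0$, and finitely many design points $x_n+y_i\in E$ with $y_i\ne0$. Each design point has a weight $w_i>0$ and a sample size $N_i$. The *inner* indices are $I=\{i:|y_i|\le\delta_n\}$, and the remaining *outer* indices form the set $O$. The sets $I$ and $O$, and all quantities indexed by $i$, depend on $n$.

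For $g\in\mathbb R^l$ and a symmetric matrix $H$, the loss is

$$L_n(g,H)=\sum_i w_i\Big(d_i-g^Ty_i-\tfrac12y_i^THy_i\Big)^2,\qquad d_i=f_{N_i}(x_n+y_i)-f_{N_i}(x_n).$$

By convexity, the normal equations [S, (33)] say exactly that $g_n$ minimizes $L_n(\cdot,H_n)$. The full system [S, (25)] says that $(g_n,H_n)$ minimizes $L_n$.

Let $y^Q$ be the vector with entries $y_jy_k$ for $j<k$ and $y_j^2/\sqrt2$, where the subscripts here denote coordinates. Let $H_v$ have the corresponding entries $H_{jk}$ and $H_{jj}/\sqrt2$. Then

$$H_v^Ty^Q=\tfrac12y^THy,\qquad |y^Q|=|y|^2/\sqrt2.\tag{1}$$

The scaled quadratic regressors are $z_i=(y_i/\delta_n,\ y_i^Q/\delta_n^2)$.

Both theorems impose the same condition, on different regressors. Suppose that each design point carries a nonzero vector $a_i\in\mathbb R^m$, with $m$ fixed, and put

$$A_n^I=\sum_{i\in I}w_ia_ia_i^T,\qquad A_n^O=\sum_{i\in O}w_ia_ia_i^T.$$

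We call the vectors $a_i$ *admissible* if every $A_n^I$ is invertible and

$$\kappa:=\sup_n|A_n^I|\,|(A_n^I)^{-1}|<\infty,\qquad \theta_n:=\frac{|A_n^O|}{|A_n^I|}\longrightarrow0.\tag{2}$$

Multiplying all the $a_i$ of an iteration by one positive number does not affect admissibility.

**Note:** Displays (36), (37) and (59) are corrupted in the available copy of [S]. Condition (2) is the form in which [S] restates and uses them, in its (40), (41) and the proofs of its Lemmas 3.8 and 3.24.

The denominator of $\theta_n$ is necessary, since without it the limit could be achieved by shrinking all weights. For example, take $f=f_N=x^3$ on $\mathbb R$, $x_n=0$, and equally weighted points $\pm\delta_n$ and $1$, with $\delta_n\to0$. Both the linear and the quadratic fit then satisfy $g_n+H_n/2\to1$, although $f'(0)=f''(0)=0$.

We need one standard property of $C^1$ maps. We include its proof because the compact set need not be convex.

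**P 2.1.** *Let $h:E\to\mathbb R^k$ be $C^1$ and let $D\subset E$ be compact. There is a bounded nondecreasing function $\omega$, with $\omega(t)\to0$ as $t\downarrow0$, such that every Lipschitz map $\tilde h:D\to\mathbb R^k$ satisfies*

$$|\tilde h(x+y)-\tilde h(x)-h'(x)y|\le\big(\operatorname{Lip}_D(\tilde h-h)+\omega(|y|)\big)\,|y|\qquad(x,\,x+y\in D).\tag{3}$$

*Proof.* Regard $|h(x+y)-h(x)-h'(x)y|/|y|$ as a function of $(x,x+y)\in D\times D$, with value $0$ on the diagonal. Near the diagonal, the segment from $x$ to $x+y$ lies in $E$, so the function is at most $\max_{0\le s\le1}|h'(x+sy)-h'(x)|$. It is therefore continuous on $D\times D$, and hence bounded and uniformly continuous. Let $\omega(t)$ be its supremum over $|y|\le t$. This gives (3) for $\tilde h=h$, and the triangle inequality gives the general case. ∎

## 3 Accuracy of the Regression Model Function

### 3.1 Convergence of the Gradient

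We begin with the main theorem. Its assumptions are those numbered A 4 through A 8 in [S].

**Theorem 3.1** ([S, Theorem 3.2]). *For each $n$, let $H_n$ be symmetric and let $g_n$ minimize $L_n(\cdot,H_n)$. Assume the following.*

**A 1.** *$f\in C^1(E)$, and for every compact $D\subset E$ the numbers $\|f_N-f\|_{0,D}$ are finite and tend to $0$ as $N\to\infty$.*

**A 2.** *$\min_{i\in I}N_i\to\infty$ as $n\to\infty$.*

**A 3.** *$\delta_n\to0$, and one compact set $C\subset E$ contains all centres and all design points.*

**A 4.** *The vectors $y_i$ are admissible.*

**A 5.** *$\sup_n|H_n|<\infty$.*

*Then $g_n-\nabla f(x_n)\to0$. In particular, $x_n\to\bar x$ implies $g_n\to\nabla f(\bar x)$.*

The following lemma carries out the comparison with a competitor $v_n$.

**Lemma 3.2.** *Let the vectors $a_i\in\mathbb R^m$ be admissible, let $b_i\in\mathbb R$, and let $u_n$ minimize $Q_n(u)=\sum_iw_i(b_i-a_i^Tu)^2$. Suppose that the relative residuals*

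$$\rho_i=|b_i-a_i^Tv_n|\,/\,|a_i|$$

*of some vectors $v_n$ are bounded by a constant $K$ for all $n$ and $i$, and that $\varepsilon_n:=\max_{i\in I}\rho_i\to0$. Then $u_n-v_n\to0$.*

*Proof.* The gradient of the quadratic $Q_n$ vanishes at $u_n$. Hence, with $e=v_n-u_n$,

$$Q_n(v_n)=Q_n(u_n)+e^TA_n^Ie+e^TA_n^Oe\ \ge\ e^TA_n^Ie\ \ge\ |A_n^I|\,|e|^2/\kappa.$$

On the other hand,

$$Q_n(v_n)=\sum_iw_i|a_i|^2\rho_i^2\ \le\ \varepsilon_n^2\operatorname{tr}A_n^I+K^2\operatorname{tr}A_n^O\ \le\ m\,|A_n^I|\,(\varepsilon_n^2+K^2\theta_n).$$

Thus $|e|^2\le m\kappa(\varepsilon_n^2+K^2\theta_n)\to0$. ∎

**Proof of Theorem 3.1:** Apply the lemma with

$$a_i=y_i,\qquad b_i=d_i-\tfrac12y_i^TH_ny_i,\qquad u_n=g_n,\qquad v_n=\nabla f(x_n).$$

By (3) with $h=f$, $\tilde h=f_{N_i}$ and $D=C$,

$$\rho_i\le\|f_{N_i}-f\|_{0,C}+\omega(|y_i|)+\tfrac12|H_n|\,|y_i|.\tag{4}$$

The right side is bounded uniformly in $n$ and $i$, by A 1, A 5, the boundedness of $\omega$, and $|y_i|\le\operatorname{diam}C$. It tends to $0$ uniformly over $i\in I$, because there $N_i\to\infty$ uniformly and $|y_i|\le\delta_n\to0$. Hence $g_n-\nabla f(x_n)\to0$. The last assertion follows from the continuity of $\nabla f$ on $C$. ∎

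### 3.2 Convergence of the Hessian

Next we turn to the second order theorem, under the assumptions numbered A 6 and A 9 through A 11 in [S].

**Theorem 3.3** ([S, Theorem 3.7]). *For each $n$, let $(g_n,H_n)$ minimize $L_n$. Assume A 3 and the following.*

**A 6.** *$f\in C^2(E)$, each $f_N$ is in $C^1(E)$, and for every compact $D\subset E$ the numbers $\|f_N-f\|_{1,D}$ are finite and tend to $0$ as $N\to\infty$.*

**A 7.** *All design points of iteration $n$ have the same sample size $N_n^\#$, and $N_n^\#\to\infty$.*

**A 8.** *The vectors $z_i$ are admissible.*

*Then $g_n-\nabla f(x_n)\to0$ and $H_n-\nabla^2f(x_n)\to0$. In particular, $x_n\to\bar x$ implies $g_n\to\nabla f(\bar x)$ and $H_n\to\nabla^2f(\bar x)$.*

The Taylor polynomial of $f$ is not a suitable competitor here. Its residual contains the term $(\nabla f_N-\nabla f)(x_n)^Ty$, which need not be small compared with $|y|^2$. Using the sample gradient removes this term.

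**Proof of Theorem 3.3:** Write $N=N_n^\#$. Take $b_i=d_i$ and the admissible vectors $a_i=\delta_n^2z_i=(\delta_ny_i,\ y_i^Q)$. By (1), we have $|a_i|\ge|y_i|^2/\sqrt2$ and $L_n(g,H)=Q_n(u)$ for $u=(g/\delta_n,\ H_v)$.

In these coordinates, let $u_n$ represent $(g_n,H_n)$ and let $v_n$ represent $(\nabla f_N(x_n),\nabla^2f(x_n))$. Then $\rho_i\le\sqrt2\,|r(y_i)|/|y_i|^2$, where

$$r(y)=f_N(x_n+y)-f_N(x_n)-\nabla f_N(x_n)^Ty-\tfrac12y^T\nabla^2f(x_n)y.$$

Fix $\tau>0$ such that the closed $\tau$-neighbourhood $D$ of $C$ lies in $E$. For $|y|\le\tau$, estimate (3) with $h=\nabla f$ and $\tilde h=\nabla f_N$ gives

$$|\nabla r(y)|\le\big(\|f_N-f\|_{1,D}+\omega(|y|)\big)|y|.$$

Since $r(y)=\int_0^1\nabla r(sy)^Ty\,ds$, it follows that

$$\rho_i\le\|f_N-f\|_{1,D}+\omega(|y_i|)\qquad\text{whenever }|y_i|\le\tau.$$

These $\rho_i$ are uniformly bounded. Moreover $\max_{i\in I}\rho_i\to0$, because $N\to\infty$ and $\delta_n\to0$.

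When $|y_i|>\tau$, we have $\rho_i\le\sqrt2\,|r(y_i)|/\tau^2$. This is also uniformly bounded, since $|y_i|\le\operatorname{diam}C$ and the functions $f_N$, $\nabla f_N$ and $\nabla^2f$ are bounded on $C$ uniformly in $N$.

Lemma 3.2 now yields

$$\frac{g_n-\nabla f_N(x_n)}{\delta_n}\to0,\qquad H_n-\nabla^2f(x_n)\to0.$$

Finally, $|\nabla f_N(x_n)-\nabla f(x_n)|\le\|f_N-f\|_{1,C}\to0$, so $g_n-\nabla f(x_n)\to0$. The last assertion follows by continuity. ∎

A third competitor shows that, for an admissible quadratic design, gradient consistency needs neither second derivatives nor a bound on $H_n$.

**Corollary 3.4.** *If $(g_n,H_n)$ minimizes $L_n$ and A 1, A 2, A 3 and A 8 hold, then $g_n-\nabla f(x_n)\to0$.*

*Proof.* Take $a_i=\delta_nz_i$, $b_i=d_i$, $u_n=(g_n,\delta_n(H_n)_v)$ and $v_n=(\nabla f(x_n),0)$. Since $|a_i|\ge|y_i|$, the bound (4) holds without its last term, and Lemma 3.2 applies. ∎

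### 3.3 Picking the Design Points

The proofs above are complete and do not use this subsection. To construct designs with $\kappa<\infty$, [S] bounds the smallest eigenvalue of a Gram matrix in terms of successive angles. Its proof solves a series of constrained minimization problems [S, Lemmas 3.13–3.17]. We obtain the same constant from the inequality $2\sqrt{\alpha\beta}\le\alpha+\beta$.

The step is the usual way of using a strengthened Cauchy–Schwarz inequality; see Eijkhout and Vassilevski (1991). Similar recursions occur in incremental condition estimation (Bischof, 1990). A bound with a different constant follows from the determinant inequality of Hong and Pan (1992).

Fix $\mu\in(0,1]$ and put $S_1=1$. Given $s=S_{j-1}>0$, let $S_j$ be the smaller root $t$ of

$$(1-t/s)(1-t)=1-\mu^2.\tag{5}$$

The left side exceeds $1$ for $t<0$ and decreases from $1$ to $0$ on $[0,\min(s,1)]$. Hence this root exists and $0<S_j\le\min(s,1)$. Explicitly,

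$$S_j=\tfrac12\Big(1+s-\sqrt{(1+s)^2-4s\mu^2}\Big).$$

This is the sequence in [S, (117)]. The factor $\frac12$ is missing from the printed display (116).

**Theorem 3.5** ([S, Theorems 3.18 and 3.19]). *Let $Y$ have $l$ columns and at least $l$ rows. Suppose that its first $l$ rows $y_1,\dots,y_l$ have length at least $\sigma>0$ and satisfy*

$$\operatorname{dist}\big(y_j,\operatorname{span}\{y_1,\dots,y_{j-1}\}\big)\ge\mu|y_j|\qquad(2\le j\le l).$$

*Then $\lambda_{\min}(Y^TY)\ge\sigma^2S_l>0$.*

*Proof.* We show by induction on $j$ that, for all real $c_1,\dots,c_j$,

$$\Big|\sum_{i\le j}c_iy_i\Big|^2\ge\sigma^2S_j\sum_{i\le j}c_i^2.\tag{6}$$

The case $j=1$ is immediate. For $j\ge2$, put $s=S_{j-1}$, $t=S_j$, $p=\sum_{i<j}c_iy_i$ and $q=c_jy_j$. The projection of $q$ onto the span of the earlier rows has length at most $\sqrt{1-\mu^2}\,|q|$. By (5), whose two factors are nonnegative,

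$$2|p^Tq|\le2\sqrt{1-\mu^2}\,|p|\,|q|\le(1-t/s)|p|^2+(1-t)|q|^2.$$

Therefore

$$|p+q|^2\ge(t/s)|p|^2+t|q|^2\ge\sigma^2t\sum_{i\le j}c_i^2,$$

which proves (6).

Let $B$ be the square matrix formed by the first $l$ rows of $Y$. For $j=l$, inequality (6) says that $\lambda_{\min}(BB^T)\ge\sigma^2S_l$. The matrices $BB^T$ and $B^TB$ have the same eigenvalues, and $Y^TY-B^TB$ is positive semidefinite. The result follows. ∎

## References

[S] Source manuscript on derivative free trust region algorithms for stochastic optimization, Sections 1–3.2.3. The available copy carries no title or author names.

Billups, S. C., Larson, J. and Graf, P. (2013). Derivative-free optimization of expensive functions with computational error using weighted regression. *SIAM J. Optim.* 23.

Bischof, C. H. (1990). Incremental condition estimation. *SIAM J. Matrix Anal. Appl.* 11.

Chen, Y., Hare, W. and Roberts, L. (2026). Accuracy and relationships of quadratic models in derivative-free optimization. arXiv:2605.12819.

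Cohen, A., Davenport, M. A. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Found. Comput. Math.* 13. arXiv:1111.4422.

Conn, A. R., Scheinberg, K. and Vicente, L. N. (2008). Geometry of sample sets in derivative-free optimization: polynomial regression and underdetermined interpolation. *IMA J. Numer. Anal.* 28.

Conn, A. R., Scheinberg, K. and Vicente, L. N. (2009). *Introduction to Derivative-Free Optimization.* SIAM.

Custódio, A. L., Dennis, J. E. and Vicente, L. N. (2008). Using simplex gradients of nonsmooth functions in direct search methods. *IMA J. Numer. Anal.* 28.

Dzahini, K. J., Shashaani, S. and Cartis, C. (2026). Sample complexity and scalability of adaptive-sampling trust-region methods for zeroth-order stochastic optimization, Part I: common random numbers meet supermartingales. arXiv:2611.10296.

Eijkhout, V. and Vassilevski, P. (1991). The role of the strengthened Cauchy–Buniakowskii–Schwarz inequality in multilevel methods. *SIAM Review* 33.

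Hong, Y. P. and Pan, C.-T. (1992). A lower bound for the smallest singular value. *Linear Algebra Appl.* 172.
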